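\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title[A direct proof of Alquier's bound]{Confidence intervals for density
estimation: a direct proof of Alquier's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{Alquier}, Alquier builds density estimators from simultaneous
confidence intervals for the projections of the density on finitely many
functions, which may be unbounded. His main theorem, the validity of these
intervals, is obtained by symmetrization and Panchenko's lemma. We first prove
it in a few lines, with smaller constants, by applying Markov's inequality to
two explicit products and then the Cauchy--Schwarz inequality to a finite sum.
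There is no second sample, and no mixture or union bound over a scale
parameter. We then recover the adaptive rates of convergence of \cite{Alquier}.
Finally, we show that one change in the proof halves the bound.
\end{abstract}

\maketitle

\section{Introduction: the setting and the result}

Let $X_{1},\dots,X_{N}$ be independent observations whose common law $P$ has a
density $f$ with respect to a $\sigma$-finite measure $\lambda$ on a space
$\mathcal{X}$. We write $\E$ for the expectation under $P^{\otimes N}$ and
$\|\cdot\|_{p}$ for the norm of $\mathcal{L}^{p}=\mathcal{L}^{p}(\lambda)$. The
density belongs to $\mathcal{L}^{2}$, and the loss is
$d^{2}(g,h)=\|g-h\|_{2}^{2}$. We are also given nonzero functions
$f_{1},\dots,f_{m}\in\mathcal{L}^{2}$, with no condition of orthogonality or
linear independence.

The method of Alquier \cite{Alquier} rests on his Theorem 2.1, which gives an
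observable confidence interval for the projection of $f$ on each line
$\R f_{k}$. (We use the numbering of the preprint of March 2006.) The
difficulty is that only the second moment of $f_{k}(X_{1})$ is controlled,
while the squared width of the interval must be logarithmic in the error
probability. The width therefore involves the random quantity
$\sum_{i}f_{k}(X_{i})^{2}$, and so does the natural parameter of a Chernoff
bound. Alquier justifies a random parameter by symmetrization. The other
standard remedy is to integrate over the parameter \cite{PKL04,PKL07}.

We show that one deterministic parameter is enough. Each observation is split
into a shrunken part and a remainder. A single application of Markov's
inequality, for each sign, controls both the sum of the shrunken parts and the
total amount of shrinkage. The random width appears only afterwards, through
the Cauchy--Schwarz inequality.

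Section \ref{em} contains the theorem, a comparison with earlier arguments, and
the whole proof (subsection \ref{pf}).

In section \ref{rc} we deduce the rates of convergence in Sobolev and Besov
spaces.

In section \ref{bb} we improve the constants further.

\section{Confidence intervals}
\label{em}

\subsection{Hypothesis}

Put $D_{k}=\|f_{k}\|_{2}^{2}$.

\begin{dfn}
Let $p,q\in[1,+\infty]$ satisfy $1/p+1/q=1$. Condition $\mathcal{H}(p)$ holds
if we know positive constants $c,c_{1},\dots,c_{m}$ such that
$$ \|f\|_{q}\leq c \qquad\text{and}\qquad
\|f_{k}^{2}\|_{p}\leq c_{k}D_{k}\quad (1\leq k\leq m). $$
We take $c_{k}=1$ when $p=1$ and $c=1$ when $p=+\infty$, and we put
$C_{k}=c_{k}c$.
\end{dfn}

By H\"older's inequality, $\mathcal{H}(p)$ implies
\begin{equation}
\label{moment}
\E\bigl[f_{k}(X_{1})^{2}\bigr]=\int f_{k}^{2}f\,d\lambda\leq C_{k}D_{k},
\end{equation}
and this is all that our confidence intervals use.\footnote{For $1<p<+\infty$,
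the definition in the preprint displays $(\int f^{q})^{1/p}\leq c$, while its
proof uses $(\int f^{q})^{1/q}\leq c$, as we do. The displayed exponent is a
misprint. With it, replacing $\lambda$ by $a\lambda$ would multiply the least
admissible $C_{k}D_{k}$ by $a^{(2-q)/p}$, which can be made arbitrarily small
if $q\neq2$. The theorem would then fail for the indicator of a set of
probability $1/N$, on the event that the sample misses this set.}

\subsection{One-dimensional models}

The projection of $f$ on $\mathcal{M}_{k}=\R f_{k}$ is
$\overline{\alpha}_{k}f_{k}$, and it is estimated by $\hat{\alpha}_{k}f_{k}$,
where
$$ \overline{\alpha}_{k}=\frac{\E f_{k}(X_{1})}{D_{k}},\qquad
\hat{\alpha}_{k}=\frac{1}{ND_{k}}\sum_{i=1}^{N}f_{k}(X_{i}). $$
Fix $\varepsilon\in(0,1)$; for $\varepsilon\geq1$ there is nothing to prove.
We put
$$ L=\log\frac{2m}{\varepsilon},\qquad
\hat{C}_{k}=\frac{1}{ND_{k}}\sum_{i=1}^{N}f_{k}(X_{i})^{2},\qquad
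\beta(\varepsilon,k)=\frac{4(1+L)}{N}\bigl(\hat{C}_{k}+C_{k}\bigr). $$

\begin{thm}
\label{main}
Suppose that $\mathcal{H}(p)$ holds for some $p\in[1,+\infty]$, or only that
\eqref{moment} holds for every $k$. With probability at least $1-\varepsilon$,
for all $k\in\{1,\dots,m\}$,
$$ d^{2}(\hat{\alpha}_{k}f_{k},\overline{\alpha}_{k}f_{k})
\leq\frac{2L}{N}\bigl(\hat{C}_{k}+2C_{k}\bigr)\leq\beta(\varepsilon,k). $$
\end{thm}

The second inequality is obvious, and the bound by $\beta(\varepsilon,k)$ is
exactly \cite[Theorem 2.1]{Alquier}. The first is proved in subsection
\ref{pf}.

\subsection{Consequence for the selection algorithm}

Let $\Pi_{K}$ denote the projection on a closed convex subset $K$ of
$\mathcal{L}^{2}$. Alquier's algorithm starts from $0$ and projects
successively on slabs chosen among
$$ \mathcal{CR}_{k,\varepsilon}=\bigl\{g\in\mathcal{L}^{2}:
d^{2}(\hat{\alpha}_{k}f_{k},\Pi_{\mathcal{M}_{k}}g)
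\leq\beta(\varepsilon,k)\bigr\}. $$
On the event of theorem \ref{main}, every slab contains $f$. Since
$\langle g-\Pi_{K}g,f-\Pi_{K}g\rangle\leq0$ whenever $f\in K$, we recover his
guarantee that no step increases the loss.

\begin{cor}
Under the hypothesis of theorem \ref{main}, with probability at least
$1-\varepsilon$, for every $g\in\mathcal{L}^{2}$ and every intersection $K$ of
some of the $\mathcal{CR}_{k,\varepsilon}$,
$$ d^{2}(\Pi_{K}g,f)\leq d^{2}(g,f)-d^{2}(\Pi_{K}g,g). $$
\end{cor}

\subsection{Remarks on earlier proofs}

The proof in \cite{Alquier} introduces an independent copy of the sample. It
establishes a symmetrization inequality, adapted from Catoni, in which the
Chernoff parameter may be an exchangeable function of the $2N$ observations.
After optimizing this parameter, it removes the copy by a comparison lemma for
tails, quoted from Panchenko \cite{Panchenko}.

The shortest alternative that we know how to assemble from the literature is
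the method of mixtures. Write
$$ A=\sum_{i=1}^{N}\bigl(f_{k}(X_{i})-\E f_{k}(X_{i})\bigr),\qquad
Q=\sum_{i=1}^{N}f_{k}(X_{i})^{2},\qquad V=NC_{k}D_{k}. $$
Delyon's inequality $e^{x-x^{2}/6}\leq1+x+x^{2}/3$ (see \cite{Delyon}, and
\cite{BT} for a predecessor) gives $\E\exp(sA-s^{2}(Q+2V)/6)\leq1$ for all real
$s$. Following de la Pe\~na, Klass and Lai \cite[proof of Theorem 2.7]{PKL07},
one integrates in $s$ against the centered Gaussian law of variance $3/V$,
exchanges the integrals, and computes the Gaussian integral. This produces a
random normalizing factor, which is separated by the Cauchy--Schwarz inequality
and bounded by Jensen's inequality. The outcome is
$\E\exp\bigl(A^{2}/(4V+4Q/3)\bigr)\leq\sqrt{2}$, and Markov's inequality then
implies theorem \ref{main}. Kuzborskij and Szepesv\'ari \cite{KS} use this
method for general functions of independent variables.

So the inequality of theorem \ref{main} is within reach of known methods, and
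our contribution is the proof. It shares with the mixture argument a scalar
inequality, the factorization of an expectation, and Markov's inequality. The
whole mixture step is replaced by the Cauchy--Schwarz inequality in $\R^{N+1}$.

Two of our ingredients are borrowed. Applying Markov's inequality to a product
of positive quadratic polynomials is Catoni's device for estimating a mean
\cite{Catoni}; a version with linear factors, for bounded functions, appears in
\cite[section 4.1]{Alquier}. Truncating the summands and bounding the remainder
by the Cauchy--Schwarz inequality is classical for self-normalized sums, see
Griffin and Kuelbs \cite{GK} and Shao \cite{Shao}. What we have not seen
elsewhere is the link between the two given by lemma \ref{key}: the product
already controls the amount of truncation, which then needs no estimate of its
own.

\subsection{Proof of the theorem}
\label{pf}

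\begin{lemma}
\label{key}
For $y\in\R$ and $r=y^{2}/(1+y^{2})$,
$$ \log(1+y+y^{2})\geq(1-r)y+r^{2}. $$
\end{lemma}

\begin{proof}[Proof of lemma \ref{key}]
The number $z=(1-r)y=y/(1+y^{2})$ satisfies $z^{2}=r-r^{2}\leq1/4$. For
$|z|\leq1/2$ we have the usual bound $\log(1+z)\geq z-z^{2}$, because the
difference vanishes at $0$ and its derivative $z(1+2z)/(1+z)$ has the sign of
$z$. Hence
\[ \log(1+y+y^{2})=\log(1+z)-\log(1-r)\geq z-z^{2}+r=z+r^{2}. \qedhere \]
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Fix $k$ and put
$$ t=\sqrt{\frac{L}{NC_{k}D_{k}}},\qquad Y_{i}=tf_{k}(X_{i}),\qquad
M=\sum_{i}\E Y_{i}, $$
so that $\sum_{i}\E Y_{i}^{2}\leq L$ by \eqref{moment}. The polynomials
$1\pm y+y^{2}$ are positive, so independence and $1+x\leq e^{x}$ give, for each
sign,
$$ \E\prod_{i}(1\pm Y_{i}+Y_{i}^{2})
=\prod_{i}(1\pm\E Y_{i}+\E Y_{i}^{2})\leq e^{\pm M+L}. $$
By Markov's inequality, outside an event of probability at most
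$2e^{-L}=\varepsilon/m$, we have for both signs
\begin{equation}
\label{markov}
\sum_{i}\log(1\pm Y_{i}+Y_{i}^{2})\leq\pm M+2L.
\end{equation}

Assume \eqref{markov}, and put $R_{i}=Y_{i}^{2}/(1+Y_{i}^{2})$ and
$B=\sum_{i}(1-R_{i})Y_{i}-M$. Lemma \ref{key} at $y=\pm Y_{i}$ gives
$\pm B+\sum_{i}R_{i}^{2}\leq2L$, that is,
\begin{equation}
\label{joint}
|B|+\sum_{i}R_{i}^{2}\leq2L.
\end{equation}
Now $\sum_{i}Y_{i}-M=B+\sum_{i}R_{i}Y_{i}$, so by the Cauchy--Schwarz
inequality
$$ \Bigl(\sum_{i}Y_{i}-M\Bigr)^{2}
\leq\Bigl(|B|+\sum_{i}R_{i}^{2}\Bigr)\Bigl(|B|+\sum_{i}Y_{i}^{2}\Bigr)
\leq2L\Bigl(2L+\sum_{i}Y_{i}^{2}\Bigr). $$
After division by $t^{2}N^{2}D_{k}$, this reads
$D_{k}(\hat{\alpha}_{k}-\overline{\alpha}_{k})^{2}
\leq\frac{2L}{N}(2C_{k}+\hat{C}_{k})$. The left side is
$d^{2}(\hat{\alpha}_{k}f_{k},\overline{\alpha}_{k}f_{k})$, and a union bound
over $k$ completes the proof.
\end{proof}

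\section{Rates of convergence}
\label{rc}

For completeness, we derive Theorems 3.1 and 3.2 of \cite{Alquier}, for the
same estimator. The argument is the usual one for thresholding
\cite{DJ,DJKP}, and we claim no novelty for it.

\subsection{General remarks on the orthonormal case}

In this section $(f_{k})_{k\geq1}$ is an orthonormal basis of
$\mathcal{L}^{2}$ and $\mathcal{H}(1)$ holds, so that $f\leq c$, $D_{k}=1$ and
$C_{k}=c$. We take $N\geq2$ and $\varepsilon=N^{-2}$. Alquier's estimator is
$$ \tilde{f}=\sum_{k=1}^{m}\tilde{\alpha}_{k}f_{k},\qquad
\tilde{\alpha}_{k}=\operatorname{sign}(\hat{\alpha}_{k})
\min\Bigl\{\bigl(|\hat{\alpha}_{k}|-\sqrt{\beta(\varepsilon,k)}\bigr)_{+},
\sqrt{c}\Bigr\}. $$
It does not depend on the regularity $s$ that appears below.

\subsection{Sobolev spaces}

\begin{thm}
\label{sobolev}
Suppose that $\sum_{k>n}\overline{\alpha}_{k}^{2}\leq Dn^{-2s}$ for all
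$n\geq1$, where $D>0$ and $s\geq1$. If $m=N$, then
$$ \E\,d^{2}(\tilde{f},f)
\leq(464c+D)\left(\frac{\log N}{N}\right)^{\frac{2s}{2s+1}}. $$
\end{thm}

\subsection{Besov spaces}

Let the basis be a wavelet basis on $[0,1]$, made of $\phi$ and the
$\psi_{j,l}$ ($j\geq0$, $1\leq l\leq2^{j}$), listed level by level. Put
$b_{j,l}=\langle f,\psi_{j,l}\rangle$. From now on $p,q\in[1,+\infty]$ are
Besov indices, and $C$ denotes constants that may depend on $f,c,s,p$ and the
basis. If $f$ is in the Besov space $B_{s,p,q}$, then by definition of this
space\footnote{This is the standard normalization, and the one used in the
proof of \cite[Theorem 3.2]{Alquier}. The definition displayed in the preprint
has $-1/2$ in place of $+1/2$.}
\begin{equation}
\label{besov}
\bigl\|(b_{j,l})_{l}\bigr\|_{\ell^{p}}\leq C2^{-j(s+1/2-1/p)}\qquad(j\geq0).
\end{equation}
The weak Besov space $W_{\rho,2}$ is defined by the condition
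$\#\{(j,l):|b_{j,l}|>u\}\leq Cu^{-\rho}$ for all $u>0$.

\begin{thm}
\label{wavelet}
Suppose that $f\in B_{s,p,q}$ with $s>1/p$, and that either $p\geq2$ or
$f\in W_{2/(2s+1),2}$. Take $m=2^{J}$, where $J$ is an integer such that
$N/2\leq2^{J}\leq2N$. Then
$$ \E\,d^{2}(\tilde{f},f)
=\mathcal{O}\left(\left(\frac{\log N}{N}\right)^{\frac{2s}{2s+1}}\right). $$
\end{thm}

\subsection{Proof of the theorems}

We put
$$ \tau^{2}=\frac{224\,c\log N}{N},\qquad
x=\left(\frac{N}{\log N}\right)^{\frac{1}{2s+1}}\geq1. $$
The desired rate is $x^{-2s}$. Note that $x\tau^{2}=224\,c\,x^{-2s}$ and
$1/N\leq2(\log N)/N\leq2x^{-2s}$.

\begin{lemma}
\label{oracle}
If $m\leq2N$, then
$$ \E\,d^{2}(\tilde{f},f)
\leq\sum_{k\leq m}\min(\overline{\alpha}_{k}^{2},\tau^{2})
+\sum_{k>m}\overline{\alpha}_{k}^{2}+\frac{8c}{N}. $$
\end{lemma}

\begin{proof}[Proof of lemma \ref{oracle}]
We have $\overline{\alpha}_{k}^{2}\leq\int f^{2}d\lambda\leq c$. On the event
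of theorem \ref{main}, for $k\leq m$, the interval of center $\hat{\alpha}_{k}$
and radius $\sqrt{\beta(\varepsilon,k)}$ contains $\overline{\alpha}_{k}$. Its
point nearest to $0$ therefore lies between $0$ and $\overline{\alpha}_{k}$.
That point is unchanged by clipping at $\pm\sqrt{c}$, so it equals
$\tilde{\alpha}_{k}$, and
$$ (\tilde{\alpha}_{k}-\overline{\alpha}_{k})^{2}
\leq\min\bigl(\overline{\alpha}_{k}^{2},4\beta(\varepsilon,k)\bigr). $$
The right side has expectation at most
$\min(\overline{\alpha}_{k}^{2},\tau^{2})$, because $\E\hat{C}_{k}\leq c$ and
$1+L\leq1+\log(4N^{3})\leq7\log N$. On the complementary event each of the $m$
squared errors is at most $4c$, which contributes at most
$4cm\varepsilon\leq8c/N$. We conclude by Parseval's identity.
\end{proof}

\begin{proof}[Proof of theorem \ref{sobolev}]
Let $n=\lceil x\rceil\leq2x$. As $x^{3}\leq N/\log N\leq N^{3}$, we have
$n\leq N$. Lemma \ref{oracle} bounds the risk by
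\[ n\tau^{2}+Dn^{-2s}+8c/N\leq(448c+D+16c)\,x^{-2s}. \qedhere \]
\end{proof}

\begin{proof}[Proof of theorem \ref{wavelet}]
If $p\geq2$, then \eqref{besov} and H\"older's inequality give
$\sum_{l}b_{j,l}^{2}\leq C2^{-2js}$. Choose the integer $J'$ with
$2^{J'}\leq x<2^{J'+1}$. For large $N$ we have $J'\leq J$, and lemma
\ref{oracle} bounds the risk by
$2^{J'}\tau^{2}+C2^{-2J's}+8c/N=\mathcal{O}(x^{-2s})$.

If $p<2$, the $\ell^{2}$ norm is at most the $\ell^{p}$ norm, so \eqref{besov}
and $s>1/p$ give $\sum_{l}b_{j,l}^{2}\leq C2^{-j}$. The second sum in lemma
\ref{oracle} is thus $\mathcal{O}(1/N)$. In the first sum, $\phi$ contributes
at most $\tau^{2}$, and the weak Besov condition gives
\[ \sum_{j,l}\min(b_{j,l}^{2},\tau^{2})
=\int_{0}^{\tau}2u\,\#\{(j,l):|b_{j,l}|>u\}\,du
\leq C\tau^{\frac{4s}{2s+1}}=\mathcal{O}(x^{-2s}). \qedhere \]
\end{proof}

\section{A better bound}
\label{bb}

We chose the polynomial $1+y+y^{2}$ because it makes lemma \ref{key} immediate.
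Catoni's polynomial $1+y+y^{2}/2$ requires a longer computation, but it halves
the bound.

\begin{thm}
\label{better}
Under the hypothesis of theorem \ref{main}, with probability at least
$1-\varepsilon$, for all $k\in\{1,\dots,m\}$,
$$ d^{2}(\hat{\alpha}_{k}f_{k},\overline{\alpha}_{k}f_{k})
\leq\frac{L}{N}\bigl(\hat{C}_{k}+2C_{k}\bigr). $$
\end{thm}

Compared with $\beta(\varepsilon,k)$, the empirical term is divided by $4$, the
deterministic term is divided by $2$, and $1+L$ becomes $L$. The refinement in
\cite[section 4.1]{Alquier} is sharper to first order, since it involves the
true variance, but it requires the $f_{k}$ to be bounded.

\begin{proof}[Proof of the theorem]
For $y\in\R$ and $r=y^{2}/(6+y^{2})$ we have
\begin{equation}
\label{key2}
\log(1+y+y^{2}/2)\geq(1-r)y+2r^{2}.
\end{equation}
Indeed, the difference of the two sides vanishes at $0$, and its derivative
$$ \frac{1+y}{1+y+y^{2}/2}-\frac{216+48y^{3}-6y^{4}}{(6+y^{2})^{3}}
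=\frac{y^{3}\bigl[(y^{2}+2y-6)^{2}+8y^{2}+24\bigr]}
{(1+y+y^{2}/2)(6+y^{2})^{3}} $$
has the sign of $y$.

We repeat the proof of theorem \ref{main} with $t^{2}=2L/(NC_{k}D_{k})$ and
$R_{i}=Y_{i}^{2}/(6+Y_{i}^{2})$. Now $\sum_{i}\E Y_{i}^{2}\leq2L$, so the
positive products $\prod_{i}(1\pm Y_{i}+Y_{i}^{2}/2)$ have expectations at most
$e^{\pm M+L}$. Markov's inequality and \eqref{key2} replace \eqref{joint} by
$|B|+2\sum_{i}R_{i}^{2}\leq2L$, outside an event of probability at most
$\varepsilon/m$. Then
$$ \Bigl(\sum_{i}Y_{i}-M\Bigr)^{2}
\leq\Bigl(|B|+2\sum_{i}R_{i}^{2}\Bigr)
\Bigl(|B|+\frac{1}{2}\sum_{i}Y_{i}^{2}\Bigr)
\leq L\Bigl(4L+\sum_{i}Y_{i}^{2}\Bigr). $$
It remains to divide by $t^{2}N^{2}D_{k}$ and to take a union bound over $k$.
\end{proof}

\end{document}
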